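\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\WADD}{\textup{WADD}}
\newcommand{\ARL}{\textup{ARLFA}}
\newcommand{\POR}{\textup{POR}}

\begin{document}

\title{The Exact Worst-Case Value of Switching Experiments in Cost-Constrained Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quickest change detection with experiment design, an observer chooses at each time among several experiments, or stays idle. Existing guarantees fix the experiments, let the false alarm rate vanish, and take as their benchmark the cumulative sum (CUSUM) algorithm on the experiment with the largest Kullback--Leibler divergence. This paper determines how much switching between experiments can gain when the experiments and the false alarm rate are arbitrary. Suppose that observations may be taken at most a fraction $\beta$ of the time before the change. We prove that a CUSUM algorithm with pauses, run on a single experiment, has a Lorden delay at most $1+1/\beta$ times that of the best adaptive policy, even if that policy has no budget. No moment condition is needed, and the number of experiments is irrelevant. For every $\beta$, the constant is the best possible, already for two experiments and a competitor that obeys the budget. In particular, without a budget, adaptive experiment design can halve the delay in the limit and can never do more. The right experiment need not have the largest divergence. We also show that two experiments always bring the delay within an absolute constant factor of the optimum, whatever the value of $\beta$.
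\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quickest} change detection (QCD) procedure watches a stream of observations and raises an alarm once their distribution appears to have changed. The aim is a short delay with rare false alarms. For one stream with known distributions, the cumulative sum (CUSUM) algorithm \cite{page} minimizes Lorden's worst-case delay \cite{lorden71} at every false alarm rate \cite{moustakides}.

Lubenia and Banerjee \cite{lb25} studied an observer who has several experiments, each able to reveal the change, and a limit on how often each may be used before the change. They rank the experiments by Kullback--Leibler (KL) divergence. Their algorithm meets the limits and has a delay within an additive constant of the CUSUM algorithm on the top-ranked experiment. The constant depends on the distributions and on the limits, and the benchmark is justified by letting the false alarm rate tend to zero while the experiments stay fixed.

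A designer, however, is given both the experiments and the false alarm rate. Think of one sensor that supplies a little evidence at every step and another that is usually silent but occasionally nearly conclusive. Asymptotic theory does not say which is better at the given rate. Nor does it limit what a policy that moves between them could gain over using either alone, with or without a budget.

In this paper we find that limit exactly. Let $\gamma$ be the required mean time to false alarm, and let $\beta$ be the permitted fraction of pre-change time spent observing. We prove that, for every $\beta\in(0,1]$,
\begin{equation}
\sup_{\text{experiments},\ \gamma}\ \frac{\text{least delay using one experiment}}{\text{least delay using all experiments adaptively}}=1+\frac1\beta .
\label{eq:headline}
\end{equation}
The upper bound is achieved by a CUSUM algorithm that pauses at zero, and it remains true when the budget is removed from the denominator. At $\beta=1$, it says that the best single-experiment CUSUM algorithm is always within a factor of two of optimal. The KL ranking can select an experiment whose delay is nearly $\gamma$ when another has delay $\lceil\log\gamma\rceil$.

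The proof represents an experiment by a function on the real line whose total integral is the KL divergence. We show that if the CUSUM algorithm on an experiment is slow, then this function has little mass in every window of a certain length. These window bounds give one convex function that limits all adaptive policies at once.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:one} proves the upper bound in \eqref{eq:headline}, and Section~\ref{sec:tight} proves the matching lower bound. Section~\ref{sec:two} shows that a second experiment removes the dependence on $\beta$, and characterizes the optimal constrained delay up to absolute constants.

\subsection{Prior Work}

Sequential experiment design goes back to Chernoff \cite{chernoff}. In QCD, pre-change observation budgets were treated for one experiment in \cite{bv13}, for two in \cite{ren}, and for many in \cite{lb25}, with a robust version in \cite{lb26}. Additive lower bounds for small label budgets appear in \cite{cao}. Experiment selection under post-change uncertainty is studied in \cite{xmm,vfm}. The optimality statements in these works are asymptotic, with the distributions held fixed. To our knowledge, no bound on the ratio in \eqref{eq:headline} that is uniform over experiments and false alarm rates was available, even for $\beta=1$.

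In hypothesis testing, adaptivity does not improve the fixed-sample error exponents for two simple hypotheses \cite{hayashi}. Asymptotic gains from adaptivity in sequential tests are studied in \cite{nj}. Interaction changes the sample complexity of distributed binary testing by at most a constant factor \cite{kpj}. Experiments are ranked under sequential sampling with large budgets in \cite{ll}. In stochastic optimization, a ratio such as \eqref{eq:headline} is called an adaptivity gap \cite{dgv}.

Several of our ingredients are known. Repeated sequential tests separated by pauses appear in \cite{sr,bv13,cao}. Identity \eqref{eq:moust} and its use in a lower bound come from Moustakides \cite{moustakides}. The function in \eqref{eq:K} is the hockey-stick divergence profile; see \cite{sv}. The subadditivity argument in Lemma~\ref{lem:cusum} is in the spirit of \cite{lorden70}, and Lemma~\ref{lem:pause} uses classical ladder heights \cite[Ch.~XII]{feller}. The factor of two has an ancestor in Erickson's inequality, which determines a renewal function within that factor from a truncated mean \cite{erickson}.

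\section{Problem Formulation}
\label{sec:prob}

There are $m$ experiments. Experiment $i$ produces an observation with density $f_0^i$ before the change time $\nu$ and $f_1^i$ from time $\nu$ onward. We assume only that the post-change law is absolutely continuous with respect to the pre-change law. This holds whenever $D(f_1^i\Vert f_0^i)<\infty$.

At time $n\ge1$, a policy $\Psi$ draws fresh independent randomization, selects $S_n\in\{0,1,\dots,m\}$, observes the outcome $X_n$, and decides whether to stop. The choice $S_n=0$ means staying idle. Given $S_n$, the outcome is independent of the past and of the randomization. Let $\mathcal F_n$ contain everything drawn, chosen, or observed through time $n$, and let $\tau\ge1$ be the stopping time. Put
$$L_n=\frac{f_1^{S_n}(X_n)}{f_0^{S_n}(X_n)},\qquad \ell_n=\log L_n,$$
with $L_n=1$ in an idle slot. We write $\P_\nu,\E_\nu$ for a change at time $\nu$, and $\P_\infty,\E_\infty$ for no change. When one experiment is fixed, $L$ and $\ell$ refer to a generic observation from it.

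As in \cite{lb25}, performance is measured by the worst-case average detection delay, the average run length to false alarm, and the pre-change observation ratios:
\begin{gather*}
\WADD(\Psi)=\sup_{\nu\ge1}\esssup\E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \ARL(\Psi)=\E_\infty[\tau],\\
\POR_i(\Psi)=\frac{\E_\infty[\#\{n\le\tau:S_n=i\}]}{\E_\infty[\tau]}.
\end{gather*}
We require $\E_\infty[\tau]<\infty$ whenever a POR constraint is imposed.

\begin{remark}
In \cite{lb25}, the POR is a long-run fraction computed as if the procedure never stopped. Ours is the long-run fraction when the procedure restarts after each false alarm. The lower bound behind Theorem~\ref{thm:main} covers policies with no budget, so it does not depend on this convention.
\end{remark}

For $\gamma\ge1$ and $0<\beta\le1$, define
\begin{align*}
W^*(\gamma)&=\inf\{\WADD(\Psi):\ARL(\Psi)\ge\gamma\},\\
W^*(\gamma,\beta)&=\inf\Big\{\WADD(\Psi):\ARL(\Psi)\ge\gamma,\ \sum_{i=1}^m\POR_i(\Psi)\le\beta\Big\}.
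\end{align*}
Both infima run over adaptive policies, and $1\le W^*(\gamma)\le W^*(\gamma,\beta)$. Separate constraints $\POR_i\le\beta_i$ are treated in Corollary~\ref{cor:main}. Throughout,
$$\kappa=1/\beta-1,\qquad\text{so that}\qquad 1+1/\beta=2+\kappa.$$

\section{QCD with One-Experiment Design}
\label{sec:one}

\subsection{The Paused CUSUM Algorithm}

\begin{algorithm}[Paused CUSUM: $\Psi_i(\gamma,\beta)$]
\label{alg:p}
Fix an experiment $i$, a threshold $A\in[-\infty,\infty)$, and probabilities $p$ and $q$. Start with $C=0$.
\begin{enumerate}
\item Sampling control: If $C>0$, perform experiment $i$. If $C=0$, perform it with probability $q$ and otherwise stay idle.
\item Stopping rule: After an observation, stop if $C+\ell>A$. If $C+\ell=A$, stop with probability $p$.
\item Statistic calculation: If the observation causes no alarm, replace $C$ by $(C+\ell)^+$.
\end{enumerate}
\end{algorithm}

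A \emph{cycle} begins with an observation at $C=0$ and ends with an alarm or a return to zero. Let $N$ be its number of observations. Let $\pi_0$ and $\pi_1$ be its alarm probabilities under $\P_\infty$ and $\P_1$. Put
$$\Gamma=\frac{\E_\infty[N]}{\pi_0},\qquad \Delta=\frac{\E_1[N]}{\pi_1},\qquad B=\frac{\E_\infty[N]}{\pi_1}.$$
Thus $\Gamma$ and $\Delta$ are the ARLFA and WADD of the ordinary CUSUM algorithm, which has $q=1$. We choose the parameters so that
\begin{equation}
\Gamma=\max\{\beta\gamma,1\},\qquad q=\frac1{1+\kappa\E_\infty[N]}.
\label{eq:calib}
\end{equation}
The first choice is the usual calibration with randomization at ties. It is possible because $\Gamma$ runs from $1$ to $\infty$ as $A$ increases, and varying $p$ fills each jump continuously.

\subsection{Analysis and Optimality of the Paused CUSUM Algorithm}

\begin{theorem}
\label{thm:main}
For any experiments, any $\gamma\ge1$, and any $\beta\in(0,1]$, the policies $\Psi_i=\Psi_i(\gamma,\beta)$ satisfy the following.
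\begin{enumerate}
\item $\ARL(\Psi_i)=\max\{\gamma,1/\beta\}$ and $\POR_i(\Psi_i)=\beta$.
\item The delay $W_i:=\WADD(\Psi_i)$ equals $\Delta+\kappa B$.
\item The best of these delays satisfies
$$\min_{1\le i\le m}W_i\le\Big(1+\frac1\beta\Big)W^*(\gamma).$$
\end{enumerate}
\end{theorem}

The proof takes four lemmas. Define the \emph{profile} of experiment $i$ by
\begin{equation}
K_i(r)=\E_\infty(e^r-L)^+-(e^r-1)^+,\qquad r\in\mathbb R.
\label{eq:K}
\end{equation}
An idle slot has profile $K_0=0$. Since $\E_\infty L=1$, the profile equals $\E_\infty(L-e^r)^+$ for $r\ge0$ and $e^r\E_\infty(1-Le^{-r})^+$ for $r\le0$. Hence it is nonnegative, and
\begin{equation}
K_i\text{ is nonincreasing on }[0,\infty),\qquad K_i(r-y)\le e^{-y}K_i(r)\quad(r\le0\le y).
\label{eq:shape}
\end{equation}
In particular, $K_i\le K_i(0)\le\P_1(L>1)$.

Let $\mu$ be a measure of finite mass $W$ on a bounded subset of $[w_0,\infty)$. Set
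$$U(z)=\int(e^x-z)^+\mu(dx)\quad(z\ge0),\qquad k_i(w)=\int K_i(x-w)\,\mu(dx).$$
The function $U$ is bounded and nonnegative, and it has slope $-W$ on $[0,e^{w_0}]$. By \eqref{eq:K},
\begin{equation}
\E_\infty U(zL)-U(z)=z\,k_i(\log z).
\label{eq:gen}
\end{equation}
For any policy, let $z_0=r_0=e^{w_0}$, $z_n=\max\{z_{n-1}L_n,z_0\}$, and $r_n=z_n-z_{n-1}L_n\in[0,z_0]$. Then $U(z_0)=U(0)-Wr_0$ and $U(z_n)=U(z_{n-1}L_n)-Wr_n$. If $\E_\infty\tau<\infty$, optional stopping gives
\begin{equation}
\E_\infty U(z_\tau)=U(0)+\E_\infty\sum_{n=0}^{\tau-1}z_nk_{S_{n+1}}(\log z_n)-W\,\E_\infty\sum_{n=0}^{\tau}r_n.
\label{eq:dynkin}
\end{equation}
Also, $z_n=\sum_{j=0}^nr_jL_{j+1}\cdots L_n$, and $L_{j+1}\cdots L_n$ is the density of $\P_{j+1}$ with respect to $\P_\infty$ on $\mathcal F_n$. Multiplying by $\mathbf 1\{\tau>n\}$ and summing yields
\begin{equation}
\E_\infty\sum_{n=0}^{\tau-1}z_n=\E_\infty\sum_{j=0}^{\tau-1}r_j\,\E_{j+1}[\tau-j\mid\mathcal F_j].
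\label{eq:moust}
\end{equation}

The first lemma applies to all adaptive policies.

\begin{lemma}
\label{lem:converse}
Suppose $k_i(w)\le1-e^{-w}$ for all $w\ge w_0$ and all $i\in\{0,\dots,m\}$. Then every policy with $\WADD\le W$ has $\ARL\le\int e^x\mu(dx)$.
\end{lemma}

\begin{proof}
Truncating $\tau$ does not increase the WADD, so by monotone convergence we may take $\tau$ bounded. In \eqref{eq:dynkin}, the left side is nonnegative and $z_nk_{S_{n+1}}(\log z_n)\le z_n-1$. By \eqref{eq:moust}, $\E_\infty\sum_{n<\tau}z_n\le W\E_\infty\sum_{n<\tau}r_n$. Therefore $0\le U(0)-\E_\infty\tau$.
\end{proof}

The next three lemmas concern Algorithm~\ref{alg:p} on one experiment, and we drop the index from $K_i$ and $k_i$. When $A>0$, the finiteness of $\Gamma$ implies that $L$ is not almost surely $1$.

\begin{lemma}
\label{lem:cusum}
Let $A>0$, $\omega=(e^A-1)/A$, and $\alpha=\Delta/\Gamma$. Then $\omega\alpha\le1$, and for all $t,u\ge0$,
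\begin{equation}
\Delta\int_{-t}^uK(r)\,dr\le u+A+1-e^{-t}-\omega\alpha\,(u+1-e^{-A-t}).
\label{eq:window1}
\end{equation}
\end{lemma}

\begin{proof}
We work with the algorithm without pauses.

\emph{Step 1: a convolution equation.} For $x\in[0,A]$, let $\delta(x)$ be the mean number of post-change observations until the alarm, starting from $C=x$. Running two copies with the same observations and coins shows that $\delta$ is nonincreasing. Also $\delta(0)=\Delta$. Let $\bar\delta$ equal $\Delta$ for $x\le0$, $\delta(x)$ for $0<x<A$, $(1-p)\delta(A)$ at $A$, and $0$ for $x>A$. Then
$$\delta(x)=1+\E_1\bar\delta(x+\ell),\qquad 0\le x\le A.$$
Let $\mu$ be the Stieltjes measure of $-\bar\delta$. It has mass $\Delta$, is carried by $[0,A]$, and gives $U(z)=\int_z^\infty\bar\delta(\log v)\,dv$. For $1\le z\le z'\le e^A$,
$$\E_\infty[U(zL)-U(z'L)]=\int_z^{z'}\E_1\bar\delta(\log v+\ell)\,dv=U(z)-U(z')-(z'-z).$$
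So $\E_\infty U(zL)-U(z)-z$ is constant on $[1,e^A]$. Call this constant $-\lambda$. By \eqref{eq:gen},
\begin{equation}
k(w)=1-\lambda e^{-w},\qquad 0\le w\le A.
\label{eq:equil}
\end{equation}
Since $k(0)\ge0$, we have $\lambda\le1$.

Now apply \eqref{eq:dynkin} and \eqref{eq:moust} to the CUSUM stopping time, with $w_0=0$. At the alarm, $U(z_\tau)=r_\tau=0$. Before the alarm, $1\le z_j\le e^A$. If $r_j>0$, the statistic is at zero, so the conditional delay in \eqref{eq:moust} equals $\Delta$. The two identities therefore reduce to
\begin{equation}
\lambda\Gamma=U(0).
\label{eq:lambda}
\end{equation}

\emph{Step 2: a lower bound on $\lambda$.} The function $F(y)=\delta(A-y)$ is subadditive on $[0,A]$. To see this, couple copies started at $A-y-y'$ and $A-y$. Their difference never exceeds $y'$. When the upper copy stops, the lower copy either stops too or stands at $A-y'$ or higher. Hence $F(y+y')\le F(y)+F(y')$.

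Fix $0<y\le A$, and let $\bar F$ be the average of $F$ on $[0,y]$. Averaging $F(y)\le F(v)+F(y-v)$ over $v$ gives $F(y)\le2\bar F$. Cut $[0,A]$ with a grid of mesh $y$ and uniformly random offset. The two end pieces have lengths uniform on $[0,y]$, and the mean number of inner pieces is $A/y-1$. Thus
$$\Delta=F(A)\le2\bar F+(A/y-1)F(y)\le2A\bar F/y.$$
Equivalently, $\int_0^y(F(v)-\Delta v/A)\,dv\ge0$ for every $y\le A$. On $[0,A]$, the function $e^{-v}$ is a positive mixture of indicators of intervals $[0,y]$. Consequently,
$$U(0)=\Delta+e^A\int_0^Ae^{-v}F(v)\,dv\ge\Delta+\frac{\Delta e^A}A\int_0^Ave^{-v}\,dv=\Delta\omega.$$
By \eqref{eq:lambda}, $\omega\alpha\le\lambda\le1$.

\emph{Step 3: integration.} By \eqref{eq:shape}, $k(w)\le k(0)$ for $w\le0$, and $k(w)\le e^{A-w}k(A)$ for $w\ge A$. Since $\mu$ is carried by $[0,A]$, equation \eqref{eq:equil} gives
\begin{align*}
\Delta\int_{-t}^uK&\le\int\mu(dx)\int_{x-A-t}^{x+u}K=\int_{-u}^{A+t}k(w)\,dw\\
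&\le u(1-\lambda)+A-\lambda(1-e^{-A})+(1-\lambda e^{-A})(1-e^{-t})\\
&=u+A+1-e^{-t}-\lambda(u+1-e^{-A-t}).
\end{align*}
Using $\lambda\ge\omega\alpha$ proves \eqref{eq:window1}.
\end{proof}

The next lemma controls the delay due to pauses.

\begin{lemma}
\label{lem:pause}
Let $A>0$. Then $B\le\Delta$, and for every interval $J$ of length $H>0$,
\begin{equation}
B\int_JK(r)\,dr\le\Big(1-\frac B\Gamma\Big)\frac H{1-e^{-H}}.
\label{eq:window2}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_n=\ell_1+\dots+\ell_n$, with the experiment performed in every slot. Since $Z_n\ge0$ on $\{N>n\}$,
$$\E_1N=\sum_{n\ge0}\E_\infty[e^{Z_n};N>n]\ge\E_\infty N.$$
Hence $B\le\Delta$.

Let $M$ have the $\P_\infty$-law of $\sup_{n\ge0}Z_n$, which is finite by the maximal inequality for $e^{Z_n}$. Take $L$ independent of $M$. Then $\max\{1,e^ML\}$ has the same law as $e^M$. Define
$$\varrho=\E_\infty(1-e^ML)^+,\qquad \Xi(x)=\E_\infty[e^MK(x-M)]=\E_\infty(e^x-e^ML)^+-\E_\infty(e^x-e^M)^+.$$
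The equality in law gives $\Xi(x)=\varrho$ for $x\ge0$. For $x\le0$, we have $\Xi(x)=\E_\infty(e^x-e^ML)^+$. Thus $\Xi$ increases from $0$ to $\varrho$, and for $y>0$,
\begin{equation}
\int_J[\Xi(x)-\Xi(x-y)]\,dx\le\varrho\min\{y,H\}\le\varrho\,\frac H{1-e^{-H}}\,(1-e^{-y}).
\label{eq:cdf}
\end{equation}

Under $\P_1$, the walk $Z_n$ tends to infinity. Let $\zeta$ be its first positive value, with law $G$. Under $\P_\infty$, the first positive value has the defective law $e^{-y}G(dy)$, whose defect is $\varepsilon=\E_1[1-e^{-\zeta}]>0$. The maximum $M$ is a geometric sum of such ladder heights, so
$$e^y\,\P_\infty(M\in dy)=\varepsilon\sum_{j\ge0}G^{*j}(dy).$$
It follows that $\Xi=\varepsilon K+G*\Xi$, that is, $\varepsilon K(x)=\E_1[\Xi(x)-\Xi(x-\zeta)]$. Integrating over $J$ and using \eqref{eq:cdf},
\begin{equation}
\int_JK\le\varrho\,\frac H{1-e^{-H}}.
\label{eq:rho}
\end{equation}

Finally, let $\tilde C_n$ be the CUSUM statistic without pauses, reset to zero after each alarm. It is at most the statistic without resets, which has the law of $\max_{j\le n}Z_j$. So it is stochastically smaller than $M$, and
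$$\E_\infty(1-e^{\tilde C_{n-1}}L_n)^+\ge\varrho\qquad\text{for every }n.$$
The sum of $(1-e^{\tilde C_{n-1}}L_n)^+$ over one cycle is $(1-e^{Z_N})\mathbf 1\{\text{no alarm}\}$, which has mean $\pi_1-\pi_0$. By the renewal reward theorem,
\begin{equation}
\varrho\le\frac{\pi_1-\pi_0}{\E_\infty N}=\frac1B-\frac1\Gamma.
\label{eq:rho2}
\end{equation}
Together with \eqref{eq:rho}, this proves \eqref{eq:window2}.
\end{proof}

We now combine the two bounds and eliminate the threshold.

\begin{lemma}
\label{lem:key}
Let $\beta\gamma\ge1$ and $W_i=\Delta+\kappa B$. Then $W_i\le\gamma$. If $H>0$ satisfies $\gamma e^{-H}\le W_i$, then
\begin{equation}
W_i\int_{-t}^{H-t}K(r)\,dr\le(2+\kappa)H-e^{-t}(1-e^{-H}),\qquad 0\le t\le H.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:calib}, $\gamma=(1+\kappa)\Gamma$. Suppose first that $A\le0$. A cycle is then a likelihood ratio test on one observation. Hence $\pi_1\ge\pi_0$ and $W_i=(1+\kappa)/\pi_1\le\gamma$. Also $K\le\P_1(L>1)\le\pi_1$. So the left side of \eqref{eq:key} is at most $(1+\kappa)H$, which suffices because $1-e^{-H}\le H$.

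Now let $A>0$. Lemmas~\ref{lem:cusum} and~\ref{lem:pause} give $W_i\le(1+\kappa)\Delta=\alpha\gamma\le\gamma$. Write $c=e^{-H}$ and $u=H-t$. The hypothesis on $H$ reads
$$(1+\kappa)c\le\alpha+\kappa B/\Gamma.$$
Since $B/\Gamma\le\alpha$, it implies $c\le\alpha\le1/\omega$. It also implies $\kappa(1-B/\Gamma)\le\kappa(1-c)+\alpha-c$. Hence Lemma~\ref{lem:pause} yields
$$\kappa B\int_{-t}^uK\le\kappa H+H\frac{\alpha-c}{1-c}.$$
After adding \eqref{eq:window1}, it remains to show that
$$\Phi(\alpha):=H+t-A-1+ce^{-t}+\omega\alpha(u+1-e^{-A-t})-H\frac{\alpha-c}{1-c}\ \ge\ 0.$$
The function $\Phi$ is affine, so we need only check the endpoints of $[c,1/\omega]$. We use the elementary bounds
$$\max\Big\{e^{A/2},\frac{e^A}{1+A}\Big\}\le\omega\le e^A.$$
Together with $\omega c\le1$, they give $A/2\le\log\omega\le H$.

\emph{The endpoint $1/\omega$.} Since $y/(1-e^{-y})$ is increasing, $H(1-1/\omega)/(1-c)\ge\log\omega$. Therefore
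$$\Phi(1/\omega)=H-A+e^{-t}(c-e^{-A})+H\frac{1-1/\omega}{1-c}\ge H-A+\log\omega+e^{-t}(c-e^{-A}).$$
If $A\ge H$, the last term is nonnegative and $H+\log\omega\ge2\log\omega\ge A$. If $A<H$, the last term is at least $-(H-A)$. In both cases $\Phi(1/\omega)\ge0$.

\emph{The endpoint $c$.} Since $\omega c\le1$ and $\omega\le e^A$,
$$\Phi(c)=H-A-1+t+\omega c(u+1)+ce^{-t}(1-\omega e^{-A})\ge(H+1)\omega c-(1+x),$$
where $x=A-H$. Three cases show that the right side is nonnegative.
\begin{itemize}
\item If $x\le0$, then $(H+1)\omega c\ge\frac{H+1}{A+1}e^x\ge1+x$.
\item If $x>0$ and $H\ge1$, use $e^x\ge1+x+x^2/2$ and $(H+1)e^{-H}\le1$ to get
$$A(H+1)\omega c=(H+1)(e^x-e^{-H})\ge(H+1)(1+x)+x^2-1=A(1+x).$$
\item If $H<1$, put $v=H-A/2\ge0$. Then $\omega c\ge e^{-v}\ge1-v$, so $(H+1)\omega c\ge H+1-2v=1+x$.
\end{itemize}
This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
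1) Each cycle is preceded by a geometric number of idle slots with mean $\kappa\E_\infty N$. Wald's identity gives $\ARL=(1+\kappa)\Gamma$ and $\POR_i=1/(1+\kappa)$.

2) From any state, the mean number of post-change observations until the alarm is at most $\Delta$. The mean number of pauses is at most $1/\pi_1$, and pauses are memoryless. Both bounds are attained from $C=0$. Hence $W_i=\Delta+\kappa B$.

3) If $\beta\gamma<1$, the algorithm stops at its first observation. Then $W_i=1/\beta$, and the claim follows from $W^*(\gamma)\ge1$.

Let $\beta\gamma\ge1$. Suppose some policy has $\ARL\ge\gamma$ and a delay $W$ with $(2+\kappa)W<\min_iW_i$. Since $\min_iW_i\le\gamma$, we can choose $H>0$ such that
$$(2+\kappa)W<\gamma e^{-H}<\min_iW_i.$$
Define $w_0>0$ by $e^{-w_0}=(1-e^{-H})/((2+\kappa)H)$. Let $\mu$ be uniform on $[w_0,w_0+H]$ with mass $W$. For every experiment $i$ and $0\le t\le H$, Lemma~\ref{lem:key} gives
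$$k_i(w_0+t)=\frac WH\int_{-t}^{H-t}K_i\le\frac{W_i}{(2+\kappa)H}\int_{-t}^{H-t}K_i\le1-e^{-w_0-t}.$$
The bound $k_i(w)\le1-e^{-w}$ extends to $w>w_0+H$, where $k_i$ is nonincreasing by \eqref{eq:shape}. It is trivial for $i=0$. By Lemma~\ref{lem:converse},
$$\ARL\le\frac WHe^{w_0}(e^H-1)=(2+\kappa)We^H<\gamma,$$
a contradiction.
\end{proof}

The theorem gives a guarantee at every false alarm rate for the problems posed in \cite{lb25}.

\begin{corollary}
\label{cor:main}
Fix any experiments and any $\gamma\ge1$.
\begin{enumerate}
\item The ordinary CUSUM algorithm on one of the experiments has $\ARL=\gamma$ and $\WADD\le2W^*(\gamma)$.
\item Let $\beta_1,\dots,\beta_m>0$ have sum at most one, and put $\beta=\min_i\beta_i$. Some policy that uses the outcomes of only one experiment has $\ARL\ge\gamma$, $\POR_i\le\beta_i$ for all $i$, and $\WADD\le(1+1/\beta)W^*(\gamma)$. If $\sum_i\beta_i=1$, it can be chosen never to idle.
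\end{enumerate}
\end{corollary}

\begin{proof}
The first part is the case $\beta=1$. For the second, use the best policy $\Psi_j(\gamma,\beta)$. If $\sum_i\beta_i=1$ and $\beta<1$, fill each idle slot with experiment $i$ with probability $(\beta_i-\beta\mathbf 1\{i=j\})/(1-\beta)$, and discard the outcome.
\end{proof}

\begin{remark}
Three comments explain the scope of these results.
\begin{itemize}
\item \textup{Additive guarantee:} For $A>0$, \eqref{eq:rho2} gives $W_i\le\Delta+\kappa/\varrho$, and $\varrho>0$ does not depend on $\gamma$. So for a fixed experiment the paused algorithm also stays within an additive constant of CUSUM, as the algorithms of \cite{lb25} do.
\item \textup{Infinite families:} The proof of Theorem~\ref{thm:main} applies to any measurable family of experiments, with an infimum in place of the minimum. For example, the family may consist of all quantizers with a given number of levels. Feedback that adapts the quantizer can then reduce the delay by at most a factor of two.
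\item \textup{Selecting the experiment:} One compares the numbers $W_i$, each of which is a standard CUSUM run-length computation. Remark~\ref{rem:KL} shows that comparing KL divergences is not enough.
\end{itemize}
\end{remark}

\section{Tightness of the Bound}
\label{sec:tight}

We now show that no single-experiment policy, of any form, has a better guarantee.

\subsection{Averaging over the Change Time}

Consider a policy with $\gamma\le\E_\infty\tau<\infty$ and $\sum_i\POR_i\le\beta$. Draw $j\ge0$ with probability $\P_\infty(\tau>j)/\E_\infty\tau$, and draw the history through time $j$ from $\P_\infty(\cdot\mid\tau>j)$. Continue either with a change at $j+1$ or with no change, and call the resulting laws $\bar\P_1$ and $\bar\P_\infty$. Their likelihood ratio is the product of the $L_n$ after time $j$.

Let $R=\tau-j$. Let $N_w$ count the observations in the first $w$ slots after $j$, with none taken after the alarm. Then
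\begin{equation}
\bar\E_1R\le\WADD,\qquad \bar\P_\infty(R\le w)\le w/\gamma,\qquad \bar\E_\infty N_w\le\beta w.
\label{eq:avg}
\end{equation}
The first bound follows from the definition of WADD. The other two hold because each slot lies in at most $w$ of the windows $(j,j+w]$.

\subsection{An Extremal Pair of Experiments}

\begin{theorem}
\label{thm:tight}
For every $\beta\in(0,1]$ and $\epsilon>0$, there are two binary experiments with finite KL divergences, and a value of $\gamma$, with the following property. Every policy that uses only one of the experiments, and has $\ARL\ge\gamma$ and $\sum_i\POR_i\le\beta$, satisfies
$$\WADD\ge\Big(1+\frac1\beta-\epsilon\Big)W^*(\gamma,\beta).$$
\end{theorem}

\begin{proof}
Let $n$ be a large integer, $\eta=n^{-2}$, $s=n^3$, and $\gamma=e^{s+n}/n$. Experiment $X$ returns $1$ with probability $e^{-1}$ before the change and with probability $1$ after it. Experiment $Y$ returns $1$ with probability $\eta e^{-s}$ before the change and $\eta$ after it. Otherwise they return $0$.

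\emph{Both experiments.} Repeat the following round. Stay idle for $\lceil2/\beta\rceil$ slots. Perform $X$ up to $n$ times, ending the round at the first $0$. If all $n$ outcomes are $1$, perform $Y$ up to $s$ times, and stop at the first $1$.

Before the change, a round takes on average at most $(1-e^{-1})^{-1}+se^{-n}\le2$ observations. It raises an alarm with probability at most $e^{-n}s\eta e^{-s}=1/\gamma$. So both constraints hold.

After the change, $X$ never returns $0$, and a complete run of $Y$ fails with probability at most $e^{-n}$. From any state, the mean number of uses of $Y$ until the alarm is $n^2$, and the mean number of other slots is $O(n)$. Hence $W^*(\gamma,\beta)\le n^2+O(n)$.

\emph{Experiment $X$ alone.} The likelihood ratio of $s$ slots is at most $e^s$. By \eqref{eq:avg}, $\bar\P_1(R\le s)\le e^ss/\gamma=n^4e^{-n}$. Thus $\WADD\ge(1-o(1))n^3$.

\emph{Experiment $Y$ alone.} Let $\sigma_1$ and $\sigma_2$ be the times, counted from $j$, of the first and second outcomes equal to $1$. A time that never occurs is infinite, and we set $\sigma_2-\sigma_1=\infty$ if $\sigma_1=\infty$. Before $\sigma_2$, the likelihood ratio is at most $e^s$. Therefore
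$$\bar\P_1(R\le2s,\ R<\sigma_2)\le2se^s/\gamma=2n^4e^{-n}.$$
Outside this event,
$$R\ge\min\{\sigma_2,2s\}\ge\min\{\sigma_1,s\}+\min\{\sigma_2-\sigma_1,s\}.$$
An outcome $0$ has likelihood ratio at least $1-\eta$. By Jensen's inequality and \eqref{eq:avg},
$$\bar\P_1(\sigma_1>w)\ge\bar\E_\infty[(1-\eta)^{N_w}]-\bar\P_\infty(\sigma_1\le w)\ge(1-\eta)^{\beta w}-w\eta e^{-s}.$$
At most one observation is taken per slot, so $\bar\P_1(\sigma_2-\sigma_1>w)\ge(1-\eta)^w$. Summing these tail bounds gives
$$\WADD\ge\sum_{w=0}^{s-1}\big[(1-\eta)^{\beta w}+(1-\eta)^w\big]-o(1)=\Big(\frac1\beta+1-o(1)\Big)n^2.$$
Taking $n$ large completes the proof.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:tight} together prove \eqref{eq:headline}. The example also explains the constant. Used alone, $Y$ must produce two rare outcomes. The first is awaited at the budgeted rate and the second at full rate. With $X$ available, one rare outcome is enough, and it is awaited at full rate.

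\begin{remark}[Failure of the KL ranking]
\label{rem:KL}
Fix any $\gamma>1$. Keep $X$ as above, and define $Y$ with $s=\eta^{-2}$ and $\eta\to0$. The divergence of $Y$ tends to infinity, while that of $X$ is $1$. However, $K_Y\le\eta$. For a policy that uses only $Y$ and has delay $W<1/\eta$, apply Lemma~\ref{lem:converse} to a point mass $W$ at $w_0=-\log(1-W\eta)$. It gives $\ARL\le W/(1-W\eta)$. So every such policy with $\ARL\ge\gamma$ has delay at least $\gamma/(1+\gamma\eta)$, which tends to $\gamma$. In contrast, stopping after $\lceil\log\gamma\rceil$ consecutive ones from $X$ gives $\ARL\ge\gamma$ with delay $\lceil\log\gamma\rceil$.
\end{remark}

\section{QCD with Two-Experiment Design}
\label{sec:two}

The factor $1+1/\beta$ grows as the budget shrinks. We now show that one more experiment prevents this growth. Let
$$h=\max_{1\le i\le m}\Big(1-\int\sqrt{f_0^if_1^i}\Big)$$
be the largest squared Hellinger distance. Assume $h>0$, so that some experiment is informative.

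\subsection{The Screen-and-Confirm Algorithm}

The \emph{screening} experiment is one that attains $h$. The \emph{confirming} experiment is the one given by the first part of Corollary~\ref{cor:main}. Its CUSUM stopping time $T$ has $\E_\infty T=\gamma$ and $\E_1T\le2W^*(\gamma)$.

\begin{algorithm}[Screen-and-confirm]
\label{alg:two}
Put $n_1=\lceil2/h\rceil$ and $n_2=\lceil2\E_1T\rceil$. Let $r\ge1$ be the least integer with $e^{-2r}n_2\le n_1$. Repeat the following round.
\begin{enumerate}
\item Stay idle for $\lceil3n_1/\beta\rceil$ slots.
\item Perform the screening experiment in up to $r$ blocks of $n_1$ observations. After each block, end the round if the likelihood ratio accumulated in this round is below $1$.
\item If all $r$ blocks are passed, run a fresh copy of $T$ for at most $n_2$ observations. Declare the change if it stops.
\end{enumerate}
\end{algorithm}

\subsection{Analysis and Optimality of the Screen-and-Confirm Algorithm}

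\begin{theorem}
\label{thm:two}
For any experiments with $h>0$, any $\gamma\ge1$, and any $\beta\in(0,1]$, let
$$Q=\min\Big\{\gamma,\ W^*(\gamma)+\frac1{\beta h}\Big\}.$$
\begin{enumerate}
\item Some policy using at most two experiments has $\ARL\ge\gamma$, $\sum_i\POR_i\le\beta$, and $\WADD\le45Q$.
\item $W^*(\gamma,\beta)\ge Q/570$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Never observing, and stopping with probability $1/\gamma$ in each slot, meets the constraints with delay $\gamma$. It remains to analyze Algorithm~\ref{alg:two}.

Let $\Lambda_j$ be the likelihood ratio of $j$ screening blocks. Both $\P_\infty(\Lambda_j\ge1)$ and $\P_1(\Lambda_j<1)$ are at most
$$\E_\infty\sqrt{\Lambda_j}=(1-h)^{jn_1}\le e^{-2j}.$$
So a pre-change round takes on average at most $n_1/(1-e^{-2})+e^{-2r}n_2<3n_1$ observations. This proves the POR bound.

The CUSUM algorithm is least likely to stop within $n_2$ steps when it starts at zero. Hence $\gamma\le n_2/\P_\infty(T\le n_2)$. A round therefore raises a false alarm with probability at most $e^{-2r}n_2/\gamma\le n_1/\gamma$. Each round lasts at least $n_1$ slots, so $\ARL\ge\gamma$.

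We have $n_1\le3/h$ and $n_2\le5W^*(\gamma)$. If $r\ge2$, then $r\le e^{2(r-1)}<n_2/n_1$, so in all cases $rn_1\le n_1+n_2$. Thus a round lasts at most $13/(\beta h)+10W^*(\gamma)$ slots. A round begun after the change passes screening with probability at least $1-\sum_{j\ge1}e^{-2j}>5/6$. By Markov's inequality, it then stops with probability at least $1/2$. Allowing for the round in progress at the change,
$$\WADD\le\Big(1+\frac{12}5\Big)\Big(\frac{13}{\beta h}+10W^*(\gamma)\Big)\le45\Big(W^*(\gamma)+\frac1{\beta h}\Big).$$

2) Take a feasible policy with finite delay $W\ge W^*(\gamma)$, and let $w=\lceil4W\rceil\le5W$. If $w>\gamma/4$, then $W\ge Q/20$. Otherwise, let $E=\{R>w,\ N_w\le8\beta w\}$. By \eqref{eq:avg} and Markov's inequality,
$$\bar\P_\infty(E)\ge5/8,\qquad \bar\P_1(E)\le1/4.$$
Cut the record after $w$ slots, or just before an observation would bring the count above $8\beta w$. The event $E$ is determined by this shortened record, so its two laws are at total variation distance at least $3/8$.

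Let $\Lambda$ be the likelihood ratio of the shortened record. Each observation multiplies the square root of the likelihood ratio by a factor with conditional mean at least $1-h$. Hence
$$\bar\E_\infty\sqrt\Lambda\ge(1-h)^{\lfloor8\beta w\rfloor}\ge1-8\beta wh.$$
By the Cauchy--Schwarz inequality, the squared total variation distance is at most $2(1-\bar\E_\infty\sqrt\Lambda)$. Thus $9/64\le16\beta wh\le80\beta Wh$. It follows that $1/(\beta h)\le569W$, and so $Q\le570W$.
\end{proof}

\section{Conclusion}

We determined the largest possible benefit of switching between experiments in Lorden's problem with known distributions. Under a pre-change observation budget $\beta$, it is exactly $1+1/\beta$, and without a budget it is exactly two. A paused CUSUM algorithm attains this guarantee for every collection of experiments and every false alarm rate, provided the experiment is selected by its actual delay. With a second experiment, selected by Hellinger distance, the loss is bounded by an absolute constant for all $\beta$.

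The constants in Theorem~\ref{thm:two} were not optimized, and we have not determined the sharp ratio for two experiments. For unequal budgets $\beta_i$, Corollary~\ref{cor:main} uses only the smallest one, and we do not claim that it is sharp in that case.

\end{document}
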